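# Time-Regularized Option Interruption Is Turing Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Interrupting options improves them, but it also makes them short. The TRIOVI algorithm of Mankowitz et al. (2014) counters this by requiring a gain of $\lambda^t R_{\text{MAX}}/(1-\gamma)$ before it interrupts an option that has run for $t$ steps. We ask what this clock allows the algorithm to compute. On finite domains with two options, we show that TRIOVI simulates arbitrary counter machines. For all rational $\gamma,\lambda\in(0,1)$, it is undecidable whether TRIOVI stops. Even when its values converge, there is no computable rate and the limit cannot be approximated. For $\lambda<\gamma$ the values need not converge, contrary to the published guarantee, and deciding convergence is $\Pi^0_3$-complete. This boundary is exact when $\gamma\le 1/3$. Finally, we show that changing one term of the interruption test makes the algorithm stop on every finite domain.

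## 1. Introduction

An option is a skill that runs for several timesteps before it returns control to the planner (Sutton et al., 1999). When the given options suit a task poorly, they can be repaired by terminating them wherever another option looks better. Mankowitz et al. (2014) apply this repair repeatedly and call the process *model iteration*. Their Time Regularized Interrupting Option Value Iteration (TRIOVI) creates an interruption only if the gain exceeds a margin, and the margin shrinks as the option ages. They state that the resulting values increase and converge, and they ask for a convergence rate.

The clock looks harmless, because it appears only in the termination conditions. However, it changes what the algorithm remembers between rounds. With a constant margin, each state-option pair carries one bit. With a shrinking margin, it carries the age at which interruption begins, which is an unbounded integer. We ask whether model iteration can compute with these integers.

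The clock also changes what an interruption does. Consider a bus passenger who may transfer only when the gain exceeds a margin that shrinks with the time spent on board. A long-time passenger may be allowed a useful transfer at the next stop, while someone who has just boarded is not. TRIOVI judges both by the prospects of the newcomer. It may therefore order the first passenger off one stop too early. Interruptions can thus lower values, and model iteration need not settle.

Later work on option duration uses a constant margin or a cost per switch (Bacon et al., 2017; Harb et al., 2018). The closest results on the complexity of such iterations concern policy iteration. It is strongly polynomial for a fixed discount factor (Ye, 2011). Otherwise it can take exponentially many rounds (Fearnley, 2010; Hollanders et al., 2012), even with deterministic transitions (Zhong & Ye, 2026). Fearnley & Savani (2015) showed that predicting its outcome under Dantzig's rule is PSPACE-complete. These algorithms move through a finite set of policies, so their behavior is decidable. We show that the behavior of TRIOVI is undecidable with the discount factor and the number of states both fixed.

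We make three contributions. First, we prove that for all rational $\gamma$ and $\lambda$, no algorithm decides whether TRIOVI stops, approximates its limit, or bounds its convergence time (Theorem 1). Second, we determine the exact difficulty of deciding convergence when $\lambda<\gamma$ (Theorem 2), and we give a convergence condition that matches it for $\gamma\le1/3$ (Theorem 3). Third, we prove that TRIOVI always stops if its test uses the value of the running option at its actual age (Theorem 4). Section 6 gives a six-state domain on which TRIOVI cycles.

Our simulation borrows several ideas. Signals are read as differences between state values, as in Fearnley & Savani (2015). Simulating machines by piecewise-linear maps goes back to Koiran et al. (1994) and Siegelmann & Sontag (1995), and Blondel et al. (2001) used such simulations to prove that stability is undecidable. The new step is to realize such maps exactly with interruption ages.

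## 2. Background

A *domain* consists of a finite state set $S$, a discount factor $\gamma\in(0,1)$, and an initial set $\mathcal O_0$ of options $o_1,\dots,o_m$. Every option can be initiated in every state. The policy of $o_j$ induces a one-step kernel $P_j$ and an expected reward $r_j(s)\in[0,R_{\text{MAX}}]$. We rescale so that $R_{\text{MAX}}=1-\gamma$, which places all values in $[0,1]$.

The *age* of an option is the number of steps since its initiation. On reaching $s$ at age $t\ge1$, option $o_j$ terminates with probability $\beta_j(s,t)$. The initial probabilities $\beta_{0,j}(s)$ do not depend on age.

Let $Q^t(s,j)$ be the optimal expected return when $o_j$ is executed from $s$ at age $t$. Let $U^t(s,j)$ be the corresponding return on arrival, before termination is decided. Then

$$
\begin{aligned}
Q^t(s,j)&=r_j(s)+\gamma\sum_{s'}P_j(s'|s)\,U^{t+1}(s',j) &&(t\ge0),\\
U^t(s,j)&=\beta_j(s,t)V(s)+(1-\beta_j(s,t))\,Q^t(s,j) &&(t\ge1),\\
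V(s)&=\max_j Q^0(s,j).
\end{aligned}\tag{1}
$$

These equations define a monotone $\gamma$-contraction on bounded families $(Q^t)_{t\ge0}$, so their solution is unique. The function $Q^0$ is the optimal action-value function of the Semi-Markov Decision Process (SMDP) defined by the options. All norms below are maximum norms.

**Lemma 1.** *Let $\beta,\tilde\beta$ be termination functions for the same option policies, and let $n\ge1$ and $H\ge0$. Suppose that every $(s,j,t)$ at which they differ has $t\ge n$ and $|U^t(s,j)-\tilde U^t(s,j)|\le H$. Then $\|Q^0-\tilde Q^0\|\le\gamma^nH$.*

*Proof.* Put $\delta=\|Q^0-\tilde Q^0\|$ and $\delta_t=\|U^t-\tilde U^t\|$, so that $\delta\le\gamma\delta_1$. Wherever the termination functions agree, (1) gives
$$|U^t(s,j)-\tilde U^t(s,j)|\le\max(\delta,\gamma\delta_{t+1}).$$
Hence $\sup_t\delta_t\le\max(H,\gamma\sup_t\delta_t)$, and so $\delta_n\le H$. They agree at all ages below $n$, so $\delta_1\le\max(\delta,\gamma^{n-1}H)$. Therefore $\delta\le\max(\gamma\delta,\gamma^nH)$, which gives the claim. □

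## 3. The Algorithm: TRIOVI

In our units, the regularization function of Mankowitz et al. (2014, Eq. 10) is $\rho(t)=\lambda^t$. We take $\lambda\in(0,1)$. In round $i\ge0$, TRIOVI solves the SMDP with options $\mathcal O_i$. We give the resulting values the subscript $i$ and define the *gap*
$$\Delta_i(s,j)=V_i(s)-Q_i^0(s,j).$$
The next option set has termination probabilities

$$\beta_{i+1,j}(s,t)=\max\Big(\beta_{0,j}(s),\ \mathbb I\{\Delta_i(s,j)>\alpha_i\rho(t)\}\Big),\tag{2}$$

where $\alpha_i=0$ if $\beta_{i,j}(s,t)=1$, and $\alpha_i=1$ otherwise. This is their Eq. 12.

Since $\rho$ is decreasing, induction gives $\beta_{i,j}(s,t)=\max(\beta_{0,j}(s),\mathbb I\{t\ge\tau_i(s,j)\})$. The *thresholds* start at $\tau_0=\infty$ and satisfy, at each pair $(s,j)$,

$$
\tau_{i+1}=\begin{cases}\infty&\text{if }\Delta_i=0,\\ \min\big(\tau_i,\ \min\{t\ge1:\lambda^t<\Delta_i\}\big)&\text{if }\Delta_i>0.\end{cases}\tag{3}
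$$

We say that TRIOVI *stops* if $\mathcal O_{i+1}=\mathcal O_i$ for some $i$, after which nothing changes. We say that it *converges* if $Q^0_i$ converges. By Lemma 1 with $H=1$, it converges whenever each individual probability $\beta_{i,j}(s,t)$ is eventually constant.

For rational data, every round can be carried out exactly. Ages beyond the largest finite threshold can be merged, which turns (1) into a finite Markov decision process.

Mankowitz et al. (2014) define action values as expected returns, and we follow that definition. Their recursion for these values, and their proof of monotonicity, use $Q^0$ in place of $Q^t$ as the value of continuing. The substitution is valid when termination does not depend on age, as with a constant $\rho$. It is not valid for $\rho(t)=\lambda^t$.

## 4. Threshold Network Framework

We first show that the thresholds (3) can follow a recurrent network exactly. We then program the network. Unless stated otherwise, $\gamma,\lambda\in(0,1)$ are fixed rationals. We write $x^+=\max(x,0)$, $x^-=(-x)^+$ and $\lambda^\infty=0$.

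### 4.1. Simple Domains and Networks

A domain is *simple* if it has rational data and two options, of which $o_2$ is a primitive action ($\beta_{0,2}\equiv1$). Model iteration then changes only $o_1$, so we drop $j=1$ from $\Delta$, $\tau$ and $U$.

Our domains contain absorbing states $\top$ and $\bot$ with rewards $1-\gamma$ and $0$. Their values are $1$ and $0$. We describe every other step by a *move*
$$\kappa+\sum_{s'}\omega_{s'}[s'],$$
whose coefficients are nonnegative and sum to at most $1$. This move earns reward $(1-\gamma)\kappa$. It leads to $\top$ with probability $\kappa$, to $s'$ with probability $\omega_{s'}$, and otherwise to $\bot$. When $o_j$ makes it at age $t$, its value is $\kappa+\gamma\sum_{s'}\omega_{s'}U^{t+1}(s',j)$.

**Definition 1.** *A network consists of a finite set of nodes, a rational matrix $W$, and a positive integer exponent $K_v$ for each node $v$. Its run from $\zeta\ge0$ is given by $z(0)=0$, $z(1)=\zeta$ and, for $i\ge1$,*
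$$z_v(i+1)=\Big(\sum_wW_{vw}\,y_w(i)\Big)^+,\qquad\text{where } y_w(i)=z_w(i)^{K_w}.$$
*The run is $T$-clean if every $z_v(i)$ lies in $\{0,\lambda^T,\lambda^{T+1},\dots\}$ and no node is positive at two consecutive steps.*

### 4.2. Simulating a Network with TRIOVI

**Lemma 2.** *Take a network with $\lambda^{K_v}<\gamma$ for all $v$, a node $h$, and a rational $\eta>0$. One can compute $T\ge2$ with the following property. From any $\zeta$ whose run is $T$-clean, one can compute a simple domain whose number of states does not depend on $\zeta$. It has a state $s_0$ and, for each node $v$, states $s_v,s_v'$ with $\beta_{0,1}=0$, such that:*

1. *For all $i\ge0$ and $s\in\{s_v,s_v'\}$, we have $\lambda^{\tau_i(s)}=z_v(i)$ and $\Delta_i(s)=z_v(i+1)/\lambda$.*
2. *At every other state, $\tau_i$ is eventually constant.*
3. *If $z_h(i)=0$ for all $i$, then $V_i(s_0)\le\eta$ for all $i$. Otherwise $V_i(s_0)\ge\gamma\lambda$ for all large $i$.*

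*Proof.* Put $\mu_v=\lambda^{K_v}$ and $p_v=\mu_v/\gamma\in(0,1)$. Each node $v$ receives a lane of states $e_v,x_{v,1},\dots,x_{v,T-1},s_v$. It also receives a primed copy of this lane, which differs only at its last state.

The *entry states* are all the $e_v$ and $e'_v$, together with one further state $e_0$. Initially, $o_1$ terminates with probability $1$ at the entry states and with probability $0$ elsewhere. The moves are as follows.

| State | Move of $o_1$ | Move of $o_2$ |
|---|---|---|
| $d$ | $0$ | $\lambda$ |
| $e_0$ | $[x_0]$ | $0$ |
| $x_0$ | $[d]$ | $0$ |
| $e_v$ | $[x_{v,1}]$ | $0$ |
| $x_{v,k}$, $k<T-1$ | $[x_{v,k+1}]$ | $0$ |
| $x_{v,T-1}$ | $p_v[x_{v,T-1}]+(1-p_v)[s_v]$ | $0$ |
| $s_v$ | $B_v+\frac12[d]$ | $A_v$ |
| $s'_v$ | $B_v$ | $A_v$ |
| $f$ | $B_f$ | $A_f+\lambda$ |
| $s_0$ | $[f]$ | $0$ |

*The moves $A$ and $B$.* Let
$$G_v=\frac{\gamma\lambda(1-p_v)}{2p_v^{T}(1-\mu_v)}.$$
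Define the following affine functions of the entry values $V(e)$:

$$
\begin{aligned}
X&=\frac{V(e_0)}{\gamma^2\lambda},&
Y_v&=\mu_v^TX-\frac{V(e_v)-V(e_v')}{G_v},\\
L_v&=\frac1\lambda\Big(\zeta_v(1-X)+\sum_wW_{vw}Y_w\Big),&
L_f&=Y_h .
\end{aligned}
$$

Write each $L$ as $\kappa+\gamma\sum_e\omega_eV(e)$, and set
$$A=\kappa^++\sum_e\omega_e^+[e],\qquad B=\kappa^-+\sum_e\omega_e^-[e].$$
As $T\to\infty$, we have $\mu_v^T\to0$ and $G_v\to\infty$. Hence $|\kappa|+\sum_e|\omega_e|\to0$, uniformly over $0\le\zeta_v\le\lambda^T$. Choose $T$ so that this sum is always at most $\min(\eta,\frac12,1-\lambda)$. Every move in the table is then legal.

Both options terminate at the entry states. The values of $A$ and $B$ therefore depend on neither the option nor its age, and they differ by exactly $L$.

*The fixed thresholds.* The gap is zero at $\top$, at $\bot$, and wherever $o_2$ makes the move $0$. These thresholds remain infinite. At $d$ the gap is always $\lambda$, so $\tau_i(d)=2$ for $i\ge1$. With $\chi_i=\mathbb I\{i\ge1\}$, we obtain

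$$U_i^1(d)=0,\qquad U_i^t(d)=\lambda\chi_i\quad(t\ge2).\tag{4}$$

In particular, $V_i(e_0)=\gamma^2\lambda\chi_i$. Thus $X=\chi_i$ in round $i$.

*Reading a threshold.* By the first part of (4), each option has the same $Q_i^0$-value at $s_v$ as at $s'_v$. In every round, the two states therefore have the same value and the same gap $L_v^+$. Hence they have the same threshold, which we denote by $\tau$.

At ages $t\ge\tau$, option $o_1$ terminates at both states, so $U_i^t(s_v)=U_i^t(s_v')$. At ages $1\le t<\tau$, it continues at both, and (4) gives $U_i^t(s_v)-U_i^t(s'_v)=\gamma\lambda\chi_i/2$.

When $o_1$ is initiated at the entry of a lane, it reaches the last state at age $t\ge T$ with probability $(1-p_v)p_v^{t-T}$. If $\tau\ge T$, it follows that

$$
V_i(e_v)-V_i(e_v')=\frac{\gamma\lambda\chi_i}{2}\sum_{T\le t<\tau}(1-p_v)p_v^{t-T}\gamma^t=\chi_iG_v\big(\mu_v^T-\mu_v^{\tau}\big).\tag{5}
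$$

So $Y_v=\chi_i\mu_v^\tau$ in round $i$.

*The induction.* The identity $\lambda^{\tau_i(s_v)}=z_v(i)$ holds for $i=0$. Suppose that it holds in round $i$ for every $v$. All these thresholds are then at least $T$, and (5) gives $Y_w=y_w(i)$ for every $w$.

Thus $\lambda L_v$ equals $\zeta_v$ if $i=0$, and equals $\sum_wW_{vw}y_w(i)$ if $i\ge1$. In both cases $\Delta_i(s_v)=z_v(i+1)/\lambda$. There are two possibilities.

- If $z_v(i+1)=0$, then (3) gives $\tau_{i+1}(s_v)=\infty$.
- If $z_v(i+1)=\lambda^n$, then cleanliness gives $z_v(i)=0$, so $\tau_i(s_v)=\infty$. The gap is $\lambda^{n-1}$, and (3) gives $\tau_{i+1}(s_v)=n$.

This proves the first claim.

*The output.* The gap at $f$ is $\lambda+y_h(i)>0$. From round 1 onward, its threshold is $2$ until $z_h$ becomes positive, and it is $1$ forever afterward. This completes the second claim.

Finally, $V_i(s_0)=\gamma U_i^1(f)$. While $\tau_i(f)>1$, the quantity $U^1_i(f)$ is the value of $B_f$, which is at most $\eta$. Once $\tau_i(f)=1$, it is $V_i(f)\ge\lambda$. □

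Lemma 2 treats each threshold as a register. The regularizer writes to it by converting a gap into an age, and the geometric delay reads it by converting the age back into a value. The primed lane cancels every other contribution to that value.

### 4.3. Stopping of TRIOVI

A *counter machine* has counters $n_1,\dots,n_C\ge0$ and finitely many instructions. An instruction increments a counter, decrements a counter, branches on whether a counter is zero, or halts. Such machines compute all computable functions, and there is a fixed machine whose halting from given initial counters is undecidable (Minsky, 1967).

We assume that there is one halting instruction and that a zero counter is never decremented. We also assume that the successors of an instruction differ from it and from each other. This can be arranged by inserting an increment followed by a decrement.

Each instruction $\ell$ receives a *bank* of nodes $(\ell,0),\dots,(\ell,C)$. We specify $W$ by listing the inputs that each instruction sends. Inputs to the same node are added, and the halting instruction sends nothing.

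Suppose that $\ell$ tests counter $c$, continuing at $\ell'$ if it is zero and at $\ell''$ otherwise. We add an auxiliary bank $\ell^*$ and a flag node $F=F_\ell$. The flag and all nodes of $\ell$ and $\ell^*$ have a common exponent $K$. For $0\le q\le C$, the inputs are

$$
\begin{aligned}
(\ell^*,q)&\leftarrow y_{\ell,q},& F&\leftarrow (y_{\ell,c}-\lambda y_{\ell,0})/(1-\lambda),\\
(\ell',q)&\leftarrow y_{\ell^*,q}-y_{\ell^*,0}+y_F,&(\ell'',q)&\leftarrow y_{\ell^*,q}-y_F .
\end{aligned}\tag{6}
$$

**Lemma 3.** *Suppose that only the test bank $\ell$ is nonzero, and that its signals are powers of $\lambda$ with $0<z_{\ell,q}\le z_{\ell,0}$. Two steps later only one bank is nonzero, and it carries the signals $z_{\ell,q}^{K^2}$. This bank is $\ell'$ if $z_{\ell,c}=z_{\ell,0}$, and it is $\ell''$ otherwise.*

*Proof.* After one step, $\ell^*$ carries the signals $z_{\ell,q}^K$. If $z_{\ell,c}=z_{\ell,0}$, the flag carries $z_{\ell,0}^K$. Otherwise $y_{\ell,c}\le\lambda y_{\ell,0}$, and the flag is zero. In the second step, the stated bank receives $y_{\ell^*,q}$, while the other receives $y_{\ell^*,q}-y_{\ell^*,0}\le0$. □

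We use this test to simulate a machine whose signals fade as it runs.

**Theorem 1.** *Let $\gamma,\lambda\in(0,1)$ and $\eta>0$ be rational. From a counter machine and its initial counters, one can compute a simple domain with a state $s_0$ on which TRIOVI converges, such that:*

1. *If the machine halts, then TRIOVI stops and $\lim_iV_i(s_0)\ge\gamma\lambda$.*
2. *Otherwise TRIOVI never stops, and $V_i(s_0)\le\eta$ for all $i$.*

*The number of states does not depend on the initial counters.*

*Proof.* Fix $K\ge2$ with $\lambda^K<\gamma$. We represent the configuration $(\ell;n_1,\dots,n_C)$ at a scale $u\in(0,1)$ by
$$z_{\ell,0}=u,\qquad z_{\ell,c}=u^{2^{n_c}}\quad(1\le c\le C),$$
with all other signals zero. Tests use (6). An increment or decrement $\ell$ with successor $\ell'$ sends $(\ell',q)\leftarrow y_{\ell,q}$ for every $q$. The exponents do the arithmetic.

- To increment counter $c$, give $(\ell,c)$ exponent $2K$ and the rest of the bank exponent $K$. The new scale is $u^K$, and signal $c$ becomes $(u^K)^{2^{n_c+1}}$.
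- To decrement it, give $(\ell,c)$ exponent $K$ and the rest exponent $2K$. The new scale is $u^{2K}$, and signal $c$ becomes $(u^{2K})^{2^{n_c-1}}$.

In both cases the other counters are represented correctly at the new scale. Give the halting bank exponent $K$, and let $h$ be its node $0$.

Take $T$ from Lemma 2, and let $\zeta$ represent the initial configuration at scale $\lambda^T$. By Lemma 3, the run follows the machine. Its nonzero signals are powers of $\lambda$ no larger than $\lambda^T$, and consecutive steps use disjoint sets of nodes. The run is therefore $T$-clean, and Lemma 2 supplies a domain.

If the machine halts, then $z_h$ is positive once and $z=0$ afterward. Every threshold of $o_1$ is eventually constant, so TRIOVI stops. Lemma 2 gives $\lim_iV_i(s_0)\ge\gamma\lambda$.

If the machine does not halt, then $z(i+1)\ne z(i)$ for all $i$, so TRIOVI never stops. Also $z_h\equiv0$, so $V_i(s_0)\le\eta$. Since $K\ge2$, we have $z(i)\to0$. The thresholds at all $s_v$ and $s_v'$ thus tend to infinity, and TRIOVI converges by Lemma 1. □

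**Corollary 1.** *Fix rational $\gamma,\lambda\in(0,1)$ and $0<\varepsilon<\gamma\lambda/2$. There is an $N$ such that no algorithm performs any one of the following tasks on all $N$-state simple domains on which TRIOVI converges:*

1. *deciding whether TRIOVI stops;*
2. *approximating $\lim_iV_i$ to within $\varepsilon$;*
3. *naming a round in which $V_i$ is within $\varepsilon$ of its limit.*

*Proof.* Apply Theorem 1 to a fixed machine with undecidable halting, taking $\eta<\gamma\lambda-2\varepsilon$. Either of the first two tasks would decide halting. The third would solve the second, because each $V_i$ is computable. □

Corollary 1 rules out every computable convergence rate, including rates that depend on all the rewards and transition probabilities. The uncertainty is also large. For $\gamma=0.9$ and $\lambda=0.5$, the two outcomes in Theorem 1 are separated by almost $45\%$ of the range of values.

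### 4.4. Convergence of TRIOVI

When $\lambda<\gamma$, Lemma 2 permits the exponent $1$, so signals can grow as well as fade. Recall that a set is $\Pi_3^0$ if it is defined by a formula $\forall\exists\forall$ over a decidable predicate. Complete sets of this class remain undecidable even with an oracle for halting.

**Theorem 2.** *Fix rationals $0<\lambda<\gamma<1$. The set of rational domains on which TRIOVI converges is $\Pi_3^0$-complete. Hardness holds for simple domains.*

*Proof.* The $Q_i^0$ form a computable sequence of rational vectors. The Cauchy criterion therefore places the set in $\Pi_3^0$.

For hardness, take a machine that never halts. Set every exponent to $1$, and represent $(\ell;n_1,\dots,n_C)$ by
$$z_{\ell,0}=\lambda^{T+n_1},\qquad z_{\ell,c}=\lambda^{T+n_1+n_c}\quad(1\le c\le C).$$
An increment or decrement multiplies each signal by a fixed integer power of $\lambda$, independent of $T$ and of the counters. We use that power as the weight from $(\ell,q)$ to node $q$ of the successor bank. Tests use (6). The run follows the machine and is $T$-clean, so Lemma 2 applies, with any $h$ and $\eta$.

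We claim that TRIOVI converges if and only if $n_1\to\infty$. If $n_1\to\infty$, then $z(i)\to0$, and Lemma 1 gives convergence. Otherwise some instruction $\ell$ is visited infinitely often with the same value $n_1=n$. Put $v=(\ell,0)$. By Lemma 2 and cleanliness, $\Delta_i(s_v)$ takes each of the values $\lambda^{T+n-1}$ and $0$ infinitely often. Hence $Q_i^0$ does not converge.

It remains to show that the condition $n_1\to\infty$ is $\Pi_3^0$-hard. Finiteness of a computably enumerable set is $\Sigma^0_2$-complete (Soare, 1987). Every $\Pi_3^0$ set can therefore be written as
$$\{\xi:\ \text{for each }a,\text{ only finitely many }b\text{ satisfy }D(\xi,a,b)\}$$
with $D$ decidable. Let $(a_k,b_k)$ enumerate $\mathbb N^2$ without repetition. Put $g(k)=a_k$ if $D(\xi,a_k,b_k)$ holds, and $g(k)=k$ otherwise. Then $\xi$ belongs to the set exactly when $g(k)\to\infty$.

From $\xi$, build a machine that computes $g(0),g(1),\dots$ using counters other than the first. After computing $g(k)$, it moves the first counter monotonically to $g(k)$, using a stored copy of the previous value. This machine never halts, and $n_1\to\infty$ exactly when $g(k)\to\infty$. □

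The condition $\lambda<\gamma$ has a simple meaning. An interruption at age $t$ is triggered by a gap of order $\lambda^t$, but it can move values by an amount of order $\gamma^t$. Late interruptions therefore act as amplifiers. The next theorem gives a condition under which there is too little amplification to sustain an oscillation.

**Theorem 3.** *If $\lambda\ge\max\{\gamma,\ 2\gamma^2/(1-\gamma)\}$, then TRIOVI converges on every domain. The data need not be rational.*

*Proof.* Call a pair $(s,j)$ *recurrent* if its gap is zero in infinitely many rounds. By (3), the threshold of any other pair is eventually nonincreasing, and hence eventually constant. By Lemma 1, it suffices to show that the thresholds of recurrent pairs tend to infinity.

Suppose otherwise. Let $n<\infty$ be the least value of $\liminf_i\tau_i(s,j)$ over recurrent pairs. Choose $i_0$ such that, from round $i_0$ on, the recurrent thresholds are at least $n$ and the others are constant. Put
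$$\delta=\sup_{i,i'\ge i_0}\|Q_i^0-Q^0_{i'}\|.$$

Suppose that the termination functions of rounds $i,i'\ge i_0$ differ at $(s,j,t)$. Then $(s,j)$ is recurrent and $t\ge n$. By symmetry we may assume that $\beta_{i,j}(s,t)=1$, so that $U_i^t(s,j)=V_i(s)$.

Choose $k\ge i_0$ with $V_k(s)=Q_k^0(s,j)$. Both $Q_k^0(s,j)$ and $Q_{i'}^t(s,j)$ lie in $[r_j(s),r_j(s)+\gamma]$. Therefore
$$|V_i(s)-Q^t_{i'}(s,j)|\le|V_i(s)-V_k(s)|+|Q^0_k(s,j)-Q^t_{i'}(s,j)|\le\delta+\gamma .$$
We also have $|V_i(s)-V_{i'}(s)|\le\delta$. Hence $|U_i^t(s,j)-U_{i'}^t(s,j)|\le\delta+\gamma$.

Lemma 1 now gives $\delta\le\gamma^n(\delta+\gamma)$, and so
$$2\delta\le\frac{2\gamma^{n+1}}{1-\gamma^n}\le\gamma^{n-1}\,\frac{2\gamma^2}{1-\gamma}\le\lambda^n .$$
The gap of a recurrent pair vanishes in some round after $i_0$. It is thus at most $2\delta\le\lambda^n$ in every round from $i_0$ on. By (3), after its next reset the threshold of this pair always exceeds $n$. This contradicts the choice of $n$. □

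For $\gamma\le1/3$ we have $2\gamma^2/(1-\gamma)\le\gamma$, so Theorems 2 and 3 meet.

**Corollary 2.** *For rational $\gamma\in(0,1/3]$ and $\lambda\in(0,1)$, TRIOVI converges on every domain if and only if $\lambda\ge\gamma$.*

## 5. Age-Aware Interruption (AAI) Framework

The simulation rests on the difference between $Q^0$ and $Q^t$ at the states $s_v$. We now remove this difference from the test, while keeping the regularizer and the switch $\alpha_i$.

### 5.1. The AAI Rule

Let $\Delta_i^t(s,j)=V_i(s)-Q_i^t(s,j)$, which may be negative. The AAI rule replaces (2) by

$$\beta_{i+1,j}(s,t)=\max\Big(\beta_{0,j}(s),\ \mathbb I\{\Delta^t_i(s,j)>\alpha_i\rho(t)\}\Big).\tag{7}$$

Comparing $V$ with the value of the running option, given its history, is the form in which Sutton et al. (1999) state their interruption theorem. Under (7), the monotonicity argument of Mankowitz et al. (2014) is valid, and it is the first step below. Monotonicity alone does not imply stopping, since there are infinitely many ages.

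### 5.2. Stopping of TRIOVI using the AAI Rule

**Theorem 4.** *Let $\rho$ be positive with $\rho(t)\to0$. With rule (7), TRIOVI has nondecreasing values and stops after finitely many rounds on every domain.*

*Proof.* We suppress the arguments $(s,j)$.

*Monotonicity.* We have $U_i^t=V_i-(1-\beta_i(t))\Delta_i^t$. Define
$$\hat U_i^t=V_i-(1-\beta_{i+1}(t))\Delta_i^t .$$
A termination probability rises only where $\Delta_i^t>0$, and it falls only where $\Delta_i^t\le0$. Hence $\hat U_i^t\ge U_i^t$. Monotonicity of the contraction (1) then gives $Q_{i+1}^t\ge Q_i^t$ and $U_{i+1}^t\ge\hat U_i^t$.

If $\Delta_i^t\le0$, then $\beta_{i+1}(t)=\beta_0$. If $\Delta_i^t>0$, then either $\beta_{i+1}(t)=1$ or $\Delta_i^t\le\rho(t)$. In all cases,

$$U_{i+1}^t\ge\max\{V_i,\ \beta_0V_i+(1-\beta_0)Q_i^t\}-\rho(t).\tag{8}$$

Let $V_\infty=\lim_iV_i$ and $\varepsilon_i=\|V_\infty-V_i\|$. For each fixed $t$, the gap $\Delta_i^t$ converges. It cannot be above $\rho(t)>0$ infinitely often and also nonpositive infinitely often. Each individual termination probability is therefore eventually constant.

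*Large ages.* Let $\bar U,\bar Q$ be the unique solution of the optimal stopping equations
$$\bar U=\max\{V_\infty,\ \beta_0V_\infty+(1-\beta_0)\bar Q\},\qquad \bar Q=r_j+\gamma P_j\bar U .$$
Since $V_i\le V_\infty$ and $\beta_i(t)\in\{\beta_0,1\}$, the quantity $\sup_t\|(U_i^t-\bar U)^+\|$ is at most $\gamma$ times itself. Thus $U_i^t\le\bar U$.

Put $E_i^t=\|\bar U-U_i^t\|$. By (8),
$$E_{i+1}^t\le\max(\varepsilon_i,\gamma E_i^{t+1})+\rho(t).$$
Taking the upper limit as $\min(i,t)\to\infty$ shows that $E_i^t\to0$. Hence $\Delta_i^t\to\bar\Delta:=V_\infty-\bar Q$ in the same limit.

There are finitely many pairs $(s,j)$. So there is an $n\ge1$ such that, for all $i,t\ge n$, we have $\beta_i(t)=1$ where $\bar\Delta>0$ and $\beta_i(t)=\beta_0$ where $\bar\Delta<0$. Consequently,
$$\bar U=\beta_i(t)V_\infty+(1-\beta_i(t))\bar Q\qquad(i,t\ge n),$$
and this identity is automatic where $\bar\Delta=0$. Subtracting (1) gives $E_i^t\le\max(\varepsilon_i,\gamma E_i^{t+1})$. Taking the supremum over $t\ge n$, we obtain

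$$\bar U-\varepsilon_i\le U_i^t\le\bar U\qquad(i,t\ge n).\tag{9}$$

*Stopping.* Fix a round $i\ge n$ from which no termination probability at an age below $n$ changes. For $i'\ge i$ we have $\varepsilon_{i'}\le\varepsilon_i$, so (9) and Lemma 1 give $\|V_{i'}-V_i\|\le\gamma^n\varepsilon_i$. Letting $i'\to\infty$ yields $\varepsilon_i\le\gamma^n\varepsilon_i$. Thus $\varepsilon_i=0$.

From round $i$ on, we therefore have $V=V_\infty$ and $U^t=\bar U$ for $t\ge n$. Backward induction on $t$ in (1) shows that all the remaining values are constant too. In particular, $\Delta_{i+1}^t=\Delta_i^t$ for every $t$. Applying (7) twice with the same gaps has the same effect as applying it once, so $\mathcal O_{i+2}=\mathcal O_{i+1}$. □

Theorem 4 shows that unbounded ages do not by themselves cause undecidability. The cause is their combination with a test that values a running option as if it had just been initiated.

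## 6. A Worked Example

The bus journey of Section 1 can be checked by hand. Take $\gamma=0.9$ and $\lambda=0.5$. This value of $\lambda$ is among those used by Mankowitz et al. (2014). Option $o_1$ is a bus line that initially never terminates, and $o_2$ is a primitive transfer. There are four states besides $\top$ and $\bot$.

| State | $e$ | $x$ | $s$ | $d$ |
|---|---|---|---|---|
| Move of $o_1$ | $[x]$ | $[s]$ | $[d]$ | $0.05$ |
| Move of $o_2$ | $0$ | $0$ | $[e]$ | $0.5$ |

The gap at $d$ is always $0.45$, so $\tau_i(d)=2$ for $i\ge1$. A passenger who boards at $s$ reaches $d$ at age $1$ and cannot transfer there. Hence $Q_i^0(s,1)=0.045$ in every round, while $Q_i^0(s,2)=0.9\,V_i(e)$. The run is as follows.

| Round | $\tau_i(d)$ | $\tau_i(s)$ | $V_i(e)$ | $\Delta_i(s)$ |
|---|---|---|---|---|
| $0$ | $\infty$ | $\infty$ | $0.03645$ | $0$ |
| $1,3,5,\dots$ | $2$ | $\infty$ | $0.3645$ | $0.28305$ |
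| $2,4,6,\dots$ | $2$ | $2$ | $0.03645$ | $0$ |

In odd rounds, a passenger from $e$ rides to $d$ and transfers, earning $0.9^3\cdot0.5$. The gap at $s$ then exceeds $\rho(2)=0.25$, so TRIOVI creates an interruption at $s$.

In the next round, the passenger is forced off at $s$. Now $V(e)=0.81\,V(s)$ and $V(s)=\max(0.045,\,0.729\,V(s))=0.045$. The gap vanishes and the interruption is removed.

The value of $e$ thus alternates by a factor of ten forever. With action values defined as expected returns, this is a counterexample to Lemma 1 and Theorem 2 of Mankowitz et al. (2014). The AAI rule instead compares $Q_1^2(s,1)=0.45$ with $V_1(s)=0.32805$. It creates no interruption at $s$ and stops with $V(e)=0.3645$.

## 7. Discussion

We have shown that the ages stored by TRIOVI can serve as the memory of a universal computer. As a result, the algorithm has no computable convergence rate for any rational $\gamma,\lambda\in(0,1)$, and for $\lambda<\gamma$ its convergence is harder to decide than halting. Testing the running option at its actual age restores monotonicity and guarantees that model iteration stops. The cost is that the planner must keep age-dependent action values.

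Three questions remain. Our simulations rely on exact cancellations, so they do not describe typical or randomly perturbed domains. We have not determined whether TRIOVI always converges when $\gamma>1/3$ and $\gamma\le\lambda<2\gamma^2/(1-\gamma)$, although Theorem 1 applies there. Finally, Theorem 4 gives no explicit bound on the number of rounds under the AAI rule.
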